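# Local minima in tracking of historical volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman type volatility tracker of Goldentayer, Klebaner and Liptser is tuned by minimizing its prediction error in a single gain. We ask how much accuracy is lost if the minimization stops at a local minimum. The criterion may have any number of arbitrarily bad local minima. Nevertheless, with no smoothness assumption on the volatility, the local minimizer with the largest gain has tracking error at most $(2k+3)^2/(8k+8)$ times the best one, up to remainder terms. Here $k$ is the order of the filter. The constant is sharp, and for exponential smoothing it equals $9/8$. For GARCH(1,1) we prove a similar bound, computable from the fitted coefficients, and show that a local search can lose a factor $n^{1/3}/\log^2 n$ in a sample of size $n$.

**Key words:** GARCH, Historical volatility, Exponential smoothing, Local minima, Oracle inequality

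**JEL Classification:** C13, C14, C22

**Mathematics Subject Classification:** 62G05, 62M20, 60G35, 90C26

## 1. Introduction

### 1.1

Recursive volatility estimators are often tuned by least squares, and the sum of squares is not convex in the parameters. Goldentayer, Klebaner and Liptser [5] proposed to replace the multivariate GARCH minimization by a univariate one, using the filters of Khasminskii and Liptser [9] and Goldentayer and Liptser [6]. They report that this tuning suffers less from local minima than the usual GARCH tuning. Their evidence is numerical.

For a correctly specified stationary ARMA model, the limiting criterion has no false local minima (Åström and Söderström [1]). A tracking filter, however, is not a model of the data. In that situation the available guarantees concern the global minimizer (see, e.g., [2]–[4]), or compare two fixed gains ([5], Theorem 2.1).

It is known that risk and cross-validation curves of smoothers can have several local minima (Marron and Wand [11], Hall and Marron [7]). Stephenson, Frangella, Udell and Broderick [14] exclude this for ridge regression under conditions that include a nearly flat spectrum. For Tikhonov regularization, Raus and Hämarik [12] show that some local minimizer of the quasi-optimality function is a good parameter.

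In this paper we allow many local minima, identify one that is always good, and find its exact worst-case loss. We know of no earlier bound of this kind for exponential smoothing, its higher order versions, or GARCH.

### 1.2

Let the price satisfy $dS(t)=\mu(t)S(t)dt+\sqrt{v(t)}S(t)dB_t$ and be observed at $t_i=i/n$, $0\le i\le n$. Put
$$
X_i=n\ln^2\frac{S(t_i)}{S(t_{i-1})},\qquad v_{i-1}=n\int_{t_{i-1}}^{t_i}v(s)\,ds .
$$
Fix $k\ge0$ and write $m=k+1$. The tracker of order $k$ with gain $\alpha$ is $\widehat v_i=x_i^{(0)}$, where
$$
x^{(j)}_i=x^{(j)}_{i-1}+x^{(j+1)}_{i-1}+U_{0j}\alpha^{j+1}\big(X_i-\widehat v_{i-1}\big),\qquad j=0,\dots,k, \tag{1.1}
$$
and $x^{(k+1)}\equiv0$. In the notation of [5], $x^{(j)}=n^{-j}\widehat v^{(j)}$ and $\alpha=\vartheta^{1/m}n^{-2m/(2m+1)}$. For $k=0$ this is exponential smoothing.

The numbers $U_{0j}$ come from a Riccati equation. They are the coefficients of the Butterworth polynomial (see [10], and the roots listed in [6] for $k\le 4$):
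$$
1+\sum_{j=0}^kU_{0j}s^{j+1}=\prod_{l=1}^m(1+\rho_ls),\qquad \rho_l=\exp\frac{\mathrm i\pi(2l-m-1)}{2m}. \tag{1.2}
$$
We take (1.2) as their definition.

The observed criterion and the unobserved tracking error are
$$
S_n=\frac1n\sum_{i=1}^n(X_i-\widehat v_{i-1})^2,\qquad V_n=\frac1n\sum_{i=1}^n(v_{i-1}-\widehat v_{i-1})^2 .
$$
Start from any fixed stable gain, and lower it as long as $S_n$ decreases. Theorem 2.1 shows that the resulting $V_n$ exceeds the best one by at most the factor
$$
C_k=\frac{(2m+1)^2}{8m}=\frac{(2k+3)^2}{8(k+1)},\qquad C_0=\frac98,\quad C_1=\frac{25}{16},\quad C_2=\frac{49}{24},
$$
up to remainder terms. Section 3 treats GARCH(1,1). Section 4 shows that $C_k$ is sharp, that other local minima may be arbitrarily bad, and that a local search for GARCH(1,1) has no such universal constant.

## 2. Description of tuning. Quality of local minima

### 2.1 Assumptions and preliminaries

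**Assumption 2.1.** The functions $\mu$ and $v$ are deterministic and measurable, with $|\mu|\le L$ and $1/L\le v\le L$. They may depend on $n$.

Random $\mu$ and $v$ independent of $B$ are covered by conditioning.

**Assumption 2.2.** The gain lies in $[1/n,\bar\alpha]$, where $\bar\alpha<2\sin(\pi/2m)$ is fixed. The initial state $x_0$ is chosen in one of two ways:

- *prescribed*: it may depend on the data, but not on $\alpha$;
- *fitted*: for each $\alpha$ it minimizes $S_n$.

This defines functions $S_n(\alpha)$ and $V_n(\alpha)$. The restriction on $\bar\alpha$ is exactly the stability condition for (1.1).

Throughout, $n>\max(m,1/\bar\alpha)$, and $c$ denotes positive constants depending only on $k,L,\bar\alpha$. In particular, $|1-\alpha\rho_l|\le \exp(-\alpha/c)$. We use the Euclidean norm in $\mathbb R^n$ and write $D=\alpha\,d/d\alpha$.

The log-returns are independent and Gaussian. Hence
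$$
X=u+\eta,\qquad u_i=\mathsf EX_i=v_{i-1}+O(1/n), \tag{2.1}
$$
where the $\eta_i$ are independent and centered, $\sigma_i^2:=\mathsf E\eta_i^2\ge1/c$ and $\mathsf E\eta_i^4\le c$.

We identify a power series $G(z)=\sum_{j\ge0} G_jz^j$ with the matrix given by $(Gx)_i=\sum_{j<i}G_jx_{i-j}$. For $y\in\mathbb R^n$, let $\nu_y$ be the measure on the unit circle with density $|\sum y_iz^i|^2$ relative to normalized arc length. If $G$ has real summable coefficients, Parseval's identity gives
$$
\langle y,Gy\rangle=\int\operatorname{Re}G\,d\nu_y,\qquad \|G^*y\|^2\le\int|G|^2d\nu_y . \tag{2.2}
$$
The inequality holds because $G^*y$ consists of $n$ Fourier coefficients of $\overline{G(z)}\sum y_iz^i$.

Introduce
$$
J=\frac z{1-z},\qquad F(s)=\prod_l\frac1{1+\rho_ls},\qquad F_\alpha=F(\alpha J),\qquad H_\alpha=1-F_\alpha,
$$
$$
p_l=\frac{\alpha\rho_lz}{1-(1-\alpha\rho_l)z},\qquad P_\alpha=\sum_lp_l .
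$$
Direct computation gives
$$
F_\alpha=\prod_l(1-p_l),\quad Dp_l=p_l-p_l^2,\quad DF_\alpha=-P_\alpha F_\alpha,\quad F_\alpha F_{\tau\alpha}^{-1}=\prod_l\big(1-(1-\tau)p_l\big). \tag{2.3}
$$

### 2.2 A reduced model for $S_n$

Let $\widehat v=(\widehat v_0,\dots,\widehat v_{n-1})$ and $e=X-\widehat v$. Summing (1.1) gives
$$
\widehat v=f+\sum_jU_{0j}(\alpha J)^{j+1}e,\qquad f_i=\sum_j\binom{i-1}jx_0^{(j)}.
$$
Thus initial states correspond to elements $f$ of the space $\mathcal P$ of polynomial sequences of degree at most $k$, and
$$
e=F_\alpha(X-f),\qquad u-\widehat v=F_\alpha(u-f)-H_\alpha\eta . \tag{2.4}
$$

Put $y_\alpha=F_\alpha(u-f)$. Here $f$ is the prescribed polynomial or, in the fitted case, the polynomial minimizing the norm of this vector. Let $w(\alpha)$ be the sum of squares of all coefficients of the series $H_\alpha$. Define the bias term, the noise term and the reduced risk by
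$$
b(\alpha)=\|y_\alpha\|^2,\qquad N(\alpha)=w(\alpha)\sum_{i=1}^n\sigma_i^2,\qquad R(\alpha)=b(\alpha)+N(\alpha).
$$
By Lemma A.1 in Appendix A, for $0<\tau\le1$,
$$
\frac{n\alpha}c\le N(\alpha)\le cn\alpha,\qquad N(\alpha)\le(1+c\alpha)DN(\alpha),\qquad \tau N(\alpha)\le(1+c\alpha)N(\tau\alpha). \tag{2.5}
$$
By Lemma A.3 there is a random variable $\Xi\ge1$, with $\mathsf E\,\Xi^2\le c\log n$, such that on the whole interval $[1/n,\bar\alpha]$
$$
\big|nS_n-\|\eta\|^2-R\big|+|nDS_n-DR|+|nV_n-R|\le c\big(\Xi\sqrt R+\Xi^2\big). \tag{2.6}
$$
It remains to study the shape of $R$.

### 2.3 Shape of the reduced risk

Apart from terms of order $\alpha$, the next lemma says that $1/b$, as a function of $\alpha^{2m}$, lies below its tangents. A related concavity property for smoothing splines is due to Reinsch [13].

**Lemma 2.1.** *For each $\alpha\in(0,\bar\alpha]$ there is $\chi\in[0,1]$ such that, for all $0<\tau\le1$,*
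$$
-Db(\alpha)\le(2m\chi+c\alpha)\,b(\alpha),\qquad b(\alpha)\le(1+c\alpha)(1-\chi+\chi\tau^{2m})\,b(\tau\alpha).
$$

*Proof.* Write $y=y_\alpha$. In the fitted case $y\perp F_\alpha\mathcal P$, so the variation of $f$ does not contribute to $Db$. In both cases, therefore, $Db=-2\langle y,P_\alpha y\rangle$. We may assume $y\ne0$.

Let $Q(s)=-sF'(s)/F(s)$, so that $P_\alpha=Q(\alpha J)$. For real $t$,
$$
|F(\mathrm it)|^{-2}=\prod_l(1+\rho_l^2t^2)=1+t^{2m}.
$$
Logarithmic differentiation gives $\operatorname{Re}Q(\mathrm it)=mh$, where $h=t^{2m}/(1+t^{2m})$.

On the unit circle, $\alpha J=-\alpha/2+\mathrm it$ with real $t=t(z)$. The functions $F'/F$ and $Q'$ are bounded in the half-plane $\operatorname{Re}s\ge-\bar\alpha/2$. Hence, with $G=F_\alpha F_{\tau\alpha}^{-1}$,
$$
\operatorname{Re}P_\alpha\le mh+c\alpha,\qquad |G|^2\le(1+c\alpha)\frac{1+\tau^{2m}t^{2m}}{1+t^{2m}}=(1+c\alpha)(1-h+h\tau^{2m}).
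$$
Set $\chi=\|y\|^{-2}\int h\,d\nu_y$. The first assertion follows from (2.2).

The vector $Gy_{\tau\alpha}-y$ vanishes in the prescribed case and belongs to $F_\alpha\mathcal P$ in the fitted case. So it is orthogonal to $y$, and
$$
b(\alpha)^2=\langle G^*y,y_{\tau\alpha}\rangle^2\le b(\tau\alpha)\int|G|^2d\nu_y\le(1+c\alpha)(1-\chi+\chi\tau^{2m})\,b(\alpha)\,b(\tau\alpha).\qquad\square
$$

**Lemma 2.2.** *If $DR(\alpha)\le\lambda$ with $\lambda\ge0$, then*
$$
R(\alpha)\le(C_k+c\alpha)R(\alpha')+c\lambda\qquad\text{for all }0<\alpha'\le\alpha .
$$

*Proof.* We first show that, for $0\le\chi\le1$, $0<\tau\le1$ and $0\le x\le2m\chi$,
$$
1+x\le C_k\Big(\frac1{1-\chi+\chi\tau^{2m}}+\tau x\Big). \tag{2.7}
$$
Both sides are affine in $x$, and the case $x=0$ is clear. So let $x=2m\chi$. By continuity we may assume $0<\chi<1$. Consider
$$
\psi(\tau)=\frac1{1-\chi+\chi\tau^{2m}}+2m\chi\tau,\qquad \phi(\tau)=1-\chi-\tau^{m-1/2}+\chi\tau^{2m}. \tag{2.8}
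$$
The derivative $\psi'$ has the sign of $\phi$. By Descartes' rule, $\phi$ has at most two positive zeros, counted with multiplicity. Also $\phi(0)>0$ and $\phi(1)=0$. So on $[0,1]$ the function $\psi$ first increases and then possibly decreases.

Its minimum is therefore $\psi(0)=1/(1-\chi)$ or $\psi(1)=1+2m\chi$. Now (2.7) follows from
$$
\max_\chi\,(1+2m\chi)(1-\chi)=C_k,\qquad\text{attained at }\chi=\frac{2m-1}{4m}. \tag{2.9}
$$

Take $\chi$ from Lemma 2.1, put $\tau=\alpha'/\alpha$, and write $b,N$ for the values at $\alpha$. By (2.5) and Lemma 2.1,
$$
N\le(1+c\alpha)(\lambda-Db)\le(2m\chi+c\alpha)b+c\lambda .
$$
With $N_0=\min(N,2m\chi b)$ this gives $R(\alpha)\le(1+c\alpha)(b+N_0)+c\lambda$. Finally, (2.7), Lemma 2.1 and (2.5) yield
$$
b+N_0\le C_k\Big(\frac b{1-\chi+\chi\tau^{2m}}+\tau N_0\Big)\le C_k(1+c\alpha)R(\alpha').\qquad\square
$$

### 2.4 Local adaptation

Let $\widehat\alpha$ be the largest local minimizer of $S_n$ on $[1/n,\bar\alpha]$, end points included. It exists because $S_n$ is a rational function of $\alpha$. It is the point where a continuous descent from $\bar\alpha$ stops.

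Let $V_n^*(\alpha)$ be the smallest tracking error over the gains in $[1/n,\alpha]$. In the fitted case this minimum is also taken over all initial states. Put $V_n^*=V_n^*(\bar\alpha)$.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2 there is a random variable $\zeta_n\ge0$, with $\mathsf E\zeta_n\le c\log n$, such that for all $\varepsilon\in(0,1)$*
$$
V_n(\widehat\alpha)\le\big(C_k+\varepsilon+cV_n^*\big)V_n^*+\frac{\zeta_n}{\varepsilon n}. \tag{2.10}
$$
*Moreover, at every $\alpha$ with $S_n'(\alpha)\le0$, the same inequality holds with $V_n(\alpha)$ and $V_n^*(\alpha)$ in place of $V_n(\widehat\alpha)$ and $V_n^*$.*

*Proof.* It suffices to consider small $\varepsilon$ and to obtain $c\varepsilon$ in place of $\varepsilon$. The right side of (2.6) is at most $\varepsilon R+\delta$, where $\delta=c\,\Xi^2/\varepsilon$.

If $S_n'(\alpha)\le0$, then $DR(\alpha)\le\varepsilon R(\alpha)+\delta$. Lemma 2.2 gives, for all $\alpha'\le\alpha$,
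$$
R(\alpha)\le(C_k+c\alpha+c\varepsilon)R(\alpha')+c\delta . \tag{2.11}
$$

For $\alpha=\widehat\alpha$, we claim that (2.11) holds for all $\alpha'\in[1/n,\bar\alpha]$. If $\alpha'<\widehat\alpha$, then $\widehat\alpha>1/n$, so $S_n'(\widehat\alpha)\le0$ and the previous argument applies. On $[\widehat\alpha,\bar\alpha]$ the function $S_n$ is nondecreasing, since otherwise it would have a larger local minimizer. So for $\alpha'\ge\widehat\alpha$, (2.6) gives
$$
(1-\varepsilon)R(\widehat\alpha)\le(1+\varepsilon)R(\alpha')+2\delta ,
$$
which proves the claim.

Let $V$ stand for $V_n^*$ in the first assertion and for $V_n^*(\alpha)$ in the second. By Lemma A.3, $(1-\varepsilon)\min R(\alpha')\le nV+\delta$, the minimum being over the corresponding range of gains. Together with (2.11) and (2.6), this gives
$$
\max\{nV_n(\alpha),R(\alpha)\}\le(C_k+c\alpha+c\varepsilon)\,nV+c\delta .
$$
In particular, $n\alpha\le cR(\alpha)\le c(nV+\delta)$. If $\delta\le nV$, then $\alpha\le cV$. Otherwise $\alpha nV\le c\delta$. In either case we obtain the result with $\zeta_n=c\,\Xi^2$. $\square$

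**Remark 1.** If $V_n^*\to0$ and $nV_n^*/\log n\to\infty$ in probability, then $V_n(\widehat\alpha)/V_n^*\le C_k+o_{\mathsf P}(1)$. This covers the usual nonparametric rates for smooth, rough and discontinuous volatility.

**Remark 2.** The proof uses only (2.1) and the stated properties of $\eta$. So it also applies to the regression model of [6], provided that the noise has a fourth moment.

## 3. A filter with several parameters

Consider GARCH(1,1), which is Filter 1 of [5] in other coordinates:
$$
\widehat v_i=K+\beta\widehat v_{i-1}+aX_i . \tag{3.1}
$$
The parameter $\theta=(\widehat v_0,K,a,\beta)$ ranges over the set $\Theta$ given by
$$
K\ge0,\qquad a\ge0,\qquad 0\le\beta\le1-1/n,\qquad a+\beta\le1 .
$$
The value $\widehat v_0$ is either prescribed or free in $[0,\infty)$. For $a>0$ put
$$
g=\frac a{1-\beta}\in(0,1],\qquad C(\beta,g)=\frac1{2g}\Big(1+\frac g{1+\beta}\Big)^2 .
$$

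**Theorem 3.1.** *Under Assumption 2.1 there is a random variable $\zeta_n\ge0$, with $\mathsf E\zeta_n\le c\log n$, for which the following holds. Let $\theta$ be any local minimizer of $S_n$ on $\Theta$ with $a>0$. Let $\theta'\in\Theta$ satisfy $\beta'\ge\beta$ or $S_n(\theta')\ge S_n(\theta)$. Then, for all $\varepsilon\in(0,1)$,*
$$
V_n(\theta)\le(1+\varepsilon)\,C(\beta,g)\,V_n(\theta')+\frac{\zeta_n}{\varepsilon g^4n}. \tag{3.2}
$$

*Proof.* We use the notation of Section 2 with $k=0$, $\bar\alpha=1$ and $\alpha=1-\beta$. Then
$$
F_\alpha=\frac{1-z}{1-\beta z},\qquad H:=H_\alpha=P_\alpha=\alpha JF_\alpha,\qquad w=\frac\alpha{2-\alpha},\qquad 1+w=\frac2{1+\beta}.
$$
Put $d=1-a-\beta$ and $f_i=\widehat v_0+K(i-1)$. Recursion (3.1) reads $\widehat v_i=\widehat v_{i-1}+K-dX_i+\alpha e_i$. Therefore
$$
e=F_\alpha(X+dJX-f)=y+(1-gH)\eta,\qquad y:=F_\alpha(u+dJu-f).
$$
In the coordinates $(\alpha,d,f)$, the set $\Theta$ is given by $1/n\le\alpha\le1$, $0\le d\le\alpha$, and a convex restriction on $f$ alone.

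Write $N=N(\alpha)$ and $r=\|y\|^2+g^2N$. Expanding the squares and using Lemma A.2 and (A.1), we find that throughout $\Theta$, including $g=0$,
$$
\big|nS_n-\|\eta\|^2-r\big|+|nV_n-r|\le c\,\Xi(\sqrt r+1). \tag{3.3}
$$
Since $C(\beta,g)\ge1$, this settles the case $S_n(\theta')\ge S_n(\theta)$.

Now let $\alpha'=\tau\alpha$ with $\tau\le1$; primes refer to $\theta'$. By (3.3) and $C(\beta,g)\le2/g$, it suffices to prove
$$
r\le C(\beta,g)\,r'+c\,\Xi\sqrt r/g^2 . \tag{3.4}
$$
We may assume $r'\le r$. Set
$$
\varrho=\Xi\sqrt r/g\ \ge\ \Xi\sqrt N,\qquad q=1+\tfrac12g(1+w),\qquad \gamma=1+(1-\tau)w .
$$

*Optimality in $\alpha$.* If $\tau<1$, then $\alpha>1/n$. Since also $d<\alpha$, we can decrease $\alpha$ with $d$ and $f$ fixed. As $De=-He$, local minimality gives $\langle e,He\rangle\ge0$.

The matrices $H$ and $H^2$ have zero diagonals, and $\sum_jH_j(H^2)_j=w(1-w)/2$. As in (A.1), we have $\mathsf E\langle H\eta,H^2\eta\rangle=(1-w)N/2+O(1)$. So Lemma A.2 yields
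$$
\langle y,Hy\rangle\ge gN-\tfrac12g^2(1-w)N-c\varrho=g(q-g)N-c\varrho . \tag{3.5}
$$

*Optimality in $(d,f)$.* Let $G=F_\alpha F_{\alpha'}^{-1}=\tau+(1-\tau)F_\alpha$. Then $Ge'$ is the residual at the point $(\alpha,d',f')$, which belongs to $\Theta$. The residual is affine in $(d,f)$, so $\langle e,Ge'-e\rangle\ge0$. Here
$$
Ge'-e=(Gy'-y)+\lambda H\eta,\qquad \lambda=\frac{d'-d}\alpha=\tau(1-g')-(1-g)\in[-1,1].
$$
The vector $Gy'-y$ has norm at most $c\sqrt r$ and lies in the space $F_\alpha\mathcal U$ of Lemma A.2. That lemma gives $\langle y,Gy'-y\rangle\ge g\lambda N-c\varrho$, that is,
$$
r-(1-\tau)gN\le\langle G^*y,y'\rangle+\tau gg'N+c\varrho . \tag{3.6}
$$

*Combination.* On the unit circle, $|F_\alpha|^2=(1+w)(1-\operatorname{Re}H)$. Convexity of the squared norm, (2.2) and (3.5) give
$$
\begin{aligned}
\|G^*y\|^2&\le\tau\|y\|^2+(1-\tau)(1+w)\big(\|y\|^2-\langle y,Hy\rangle\big)\\
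&\le\gamma\big(\|y\|^2-(1-\tau)g(q-g)N\big)+c\varrho .
\end{aligned}
$$
We used $\gamma\le1+w$ and $q>g$. For $\tau=1$, (3.5) is not needed.

Since $N'=\tau N/\gamma$, we have $\tau gg'N=g\sqrt{\tau\gamma N}\cdot g'\sqrt{N'}$. Apply $st\le s^2/(q\gamma)+q\gamma t^2/4$ to both products in (3.6). This gives
$$
r-(1-\tau)gN\le\frac{r-(1-\tau)qgN}q+\frac{q\gamma}4r'+c\varrho .
$$
The terms containing $N$ cancel. Hence
$$
r\le\frac{q^2(1+w)}{4(q-1)}\,r'+\frac{c\varrho}g=\frac{q^2}{2g}\,r'+\frac{c\varrho}g ,
$$
which is (3.4). $\square$

**Remark 3.** For fixed $\beta$, minimizing $S_n$ is a convex quadratic problem. Suppose we raise $\beta$ from $0$, refit the other parameters along the way, and stop at the first local minimum. If $a>0$ there, then (3.2) holds for *every* $\theta'\in\Theta$.

The factor can be read off the fitted coefficients. For example, $a=0.09$ and $\beta=0.9$ give $C(\beta,g)<1.21$. As $\beta$ and $g$ tend to $1$, the factor tends to $9/8$.

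## 4. Examples

In this section $\mu=v/2$, so that $u_i=v_{i-1}$. The initial state is prescribed: $\widehat v_0=1$, and its other components vanish.

### 4.1 Oscillating volatility

**Theorem 4.1.** *Let $k\ge0$, $\delta>0$ and $\ell\in\mathbb N$. For each of the following statements there is a sequence of volatility functions, with derivatives up to order $k+1$ bounded uniformly in $n$, for which it holds with probability tending to one.*

(a) *$V_n(\widehat\alpha)\ge(C_k-\delta)V_n^*$, and $V_n^*$ is of exact order $n^{-2m/(2m+1)}$.*

(b) *$S_n$ has at least $\ell$ interior local minimizers at which $V_n\ge\ell V_n^*$.*

*Proof.* Put $\omega=n^{-2m/(2m+1)}$, and let $\kappa$ be as in Lemma A.1. For finitely many $M_j>0$ and distinct $\lambda_j>0$, take
$$
v(t)=1+\sum_j2\sqrt{\kappa M_j\omega}\,\sin(\lambda_jn\omega t).
$$
Since $\sqrt\omega=(n\omega)^{-m}$, the first $m$ derivatives are bounded.

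Let $\alpha=\tau\omega$, with $\tau$ in a compact subset of $(0,\infty)$. Averaging over $[t_{i-1},t_i]$ changes the amplitude of each sinusoid by a factor $1+o(1)$. The matrix $F_\alpha$ maps a unit sinusoid of frequency $\lambda\omega$ to a sinusoid with squared amplitude
$$
|F_\alpha(\exp(\mathrm i\lambda\omega))|^2\to\frac1{1+(\tau/\lambda)^{2m}},
$$
plus a transient of squared norm $O(1/\omega)=o(n)$. Since $n\omega\to\infty$, different frequencies are asymptotically orthogonal. Also $\sigma_i^2\to2$ uniformly. Hence, locally uniformly,
$$
\frac{R(\tau\omega)}{2\kappa n\omega}\to\Phi(\tau):=\tau+\sum_j\frac{M_j}{1+(\tau/\lambda_j)^{2m}} .
$$
By (2.6), both $V_n(\tau\omega)/(2\kappa\omega)$ and $(S_n(\tau\omega)-\|\eta\|^2/n)/(2\kappa\omega)$ converge to $\Phi$, locally uniformly in probability. So, with probability tending to one, any neighborhood of a strict local minimizer $\tau>0$ of $\Phi$ contains a local minimizer of $\tau\mapsto S_n(\tau\omega)$.

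(a) Let $(2m-1)/(4m)<\chi<1$. Take a single sinusoid with
$$
\lambda^{-2m}=\frac{\chi}{1-\chi},\qquad M=\frac1{2m\chi(1-\chi)}.
$$
Then $\Phi=\psi/(2m\chi)$, with $\psi$ from (2.8). Now $\phi'(1)>0$, so the second zero of $\phi$ lies in $(0,1)$. Thus $1$ is the unique minimizer of $\Phi$ on $[\tau_1,\infty)$ for some $\tau_1\in(0,1)$, and $\widehat\alpha\ge\tau_1\omega$ with probability tending to one.

For large $\tau$ we use the bound $nV_n(\tau\omega)\ge n\tau\omega/c-c\,\Xi^2$, which follows from (2.5) and (2.6). We conclude that
$$
\frac{V_n(\widehat\alpha)}{2\kappa\omega}\ge\Phi(1)-o_{\mathsf P}(1),\qquad \frac{V_n^*}{2\kappa\omega}\le\Phi(0+)+o_{\mathsf P}(1).
$$
By (2.9), the ratio $\Phi(1)/\Phi(0+)=(1+2m\chi)(1-\chi)$ can be made arbitrarily close to $C_k$. Theorem 2.1 supplies the lower bound of order $\omega$ for $V_n^*$.

(b) Take $\lambda_j=\Lambda^j$ and $M_j=M\Lambda^j$ for $0\le j\le\ell$. As $\Lambda\to\infty$, locally uniformly in $\tau$,
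$$
\Lambda^{-j}\Big(\Phi(\Lambda^j\tau)-\sum_{i>j}M_i\Big)\to\tau+\frac M{1+\tau^{2m}} .
$$
For large $M$, the limit has a strict minimum at some $\tau_0>0$, with value at most $2M^{1/(2m+1)}$. So for large $\Lambda$ the function $\Phi$ has a strict local minimizer near each $\Lambda^j\tau_0$.

Its value there is at least $M\Lambda^\ell/2$ for $j<\ell$, and at most $3M^{1/(2m+1)}\Lambda^\ell$ for $j=\ell$. It remains to choose $M$, and then $\Lambda$, large enough. $\square$

### 4.2 Weakly varying volatility

**Theorem 4.2.** *Let $v(t)=1+\epsilon_n\sin2\pi t$, where $\epsilon_n=n^{-1/4}/\log n$.*

(a) *For the filter (1.1) with $k=0$, $V_n(\widehat\alpha)=O_{\mathsf P}(n^{-5/6})$.*

(b) *Given $\beta_0\in[0,1)$, $\ell\in\mathbb N$ and $\delta>0$, there is $\beta_1\in(\beta_0,1)$ such that, for large $n$, the following holds for (3.1) with probability at least $1-\delta$. The criterion $S_n$ has at least $\ell$ local minimizers with $a>0$ and distinct $\beta\in(\beta_0,\beta_1)$, and every local minimizer with $\beta\le\beta_1$ satisfies*
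$$
V_n\ge\frac1{3\sqrt n\,\log^2n}.
$$

*Proof.* (a) We have $\|(1-z)(u-1)\|\le c\epsilon_n/\sqrt n$. Hence $b(\alpha)\le c\epsilon_n^2/(n\alpha^2)$ and $R(n^{-5/6})\le cn^{1/6}$. Now apply (2.6) and Theorem 2.1.

(b) Put $Y_i=X_i-1$ and $h=(K+a+\beta-1)/(1-\beta)$. Then
$$
\widehat v_{i-1}-1=hA_i+aW_i,\qquad A_i=1-\beta^{i-1},\qquad W_i=\sum_{j=1}^{i-1}\beta^{j-1}Y_{i-j}.
$$
Let $\Gamma_0=n^{-1/2}\sum_iY_i$ and $\Gamma_j=n^{-1/2}\sum_{i>j}Y_iY_{i-j}$ for $j\ge1$. Since $\sum_i\mathsf EY_i=0$, we have $\Gamma_0=O_{\mathsf P}(1)$.

Replacing $Y$ by $\eta$ changes $\Gamma_j$ by $O(\epsilon_n+\sqrt n\epsilon_n^2)=o(1)$ in $L^2$, uniformly in $j\ge1$. So $\mathsf E\Gamma_j^2\le c$. By the martingale central limit theorem, the finite-dimensional distributions of $(\Gamma_j)_{j\ge1}$ converge to those of $(2Z_j)_{j\ge1}$, with $Z_j$ independent standard normal.

Fix $\beta_1<1$. Uniformly in $\beta\in[0,\beta_1]$, in probability,
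$$
\frac{\|A\|^2}n\to1,\qquad \frac{\langle A,W\rangle}n\to0,\qquad \frac{\|W\|^2}n\to\frac2{1-\beta^2},\qquad \frac{\langle Y,A\rangle}{\sqrt n}-\Gamma_0\to0 .
$$
Indeed, these are power series in $\beta$ whose coefficients converge, and whose $j$-th coefficients have $L^1$ norms $O(j+1)$ uniformly in $n$. For the same reason, $n^{-1/2}\langle Y,W\rangle=\sum_{j\ge1}\beta^{j-1}\Gamma_j$ converges in law in $C[0,\beta_1]$.

Minimize $nS_n=\|Y-hA-aW\|^2$ over $h\in\mathbb R$ and $a\ge0$. The minimizer is $O_{\mathsf P}(n^{-1/2})$ uniformly in $\beta\le\beta_1$. With probability tending to one it is unique and satisfies the other constraints of $\Theta$. Jointly in law in $C[0,\beta_1]$,
$$
\|Y\|^2-\Gamma_0^2-n\min_{h,a}S_n\Rightarrow2Z_+(\beta)^2,\qquad \sqrt n\,a(\beta)\Rightarrow\sqrt{2(1-\beta^2)}\,Z_+(\beta),
$$
where $Z_+=\max(Z,0)$ and
$$
Z(\beta)=\sqrt{1-\beta^2}\sum_{j\ge1}\beta^{j-1}Z_j .
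$$
This process is known from fitting ARMA(1,1) to white noise (Hannan [8]). In the variable $s=\operatorname{artanh}\beta$ it is stationary Gaussian with covariance $1/\cosh(s-s')$. It is therefore ergodic, and almost surely changes sign infinitely often as $\beta\uparrow1$.

Choose $\beta_1$ so that, with probability above $1-\delta$, there are $2\ell+1$ points of $(\beta_0,\beta_1)$ at which $Z$ has signs $-,+,\dots,-$. Between consecutive negative points, $Z_+^2$ has a positive interior maximum. This property survives small uniform perturbations, which gives the required $\ell$ local minimizers with $a>0$.

By convexity in $(h,a)$, every local minimizer with $\beta\le\beta_1$ is one of the minimizers just described. At these points $\|\widehat v-1\|=O_{\mathsf P}(1)$ uniformly, whereas $\|u-1\|^2\sim n\epsilon_n^2/2\to\infty$. Hence $V_n\ge\epsilon_n^2/3$ at all of them, with probability tending to one. $\square$

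### 4.3 Discussion of the examples

Theorem 4.1 shows that $C_k$ cannot be lowered, even within the smoothness class for which the filter was designed. It also shows that the direction of the search matters, since bad local minima can lie on the side of small gains.

In Theorem 4.2, a continuous descent in $\beta$ from any fixed starting value loses a factor of order at least $n^{1/3}/\log^2n$ against the one-parameter tuning. At these local minima $g=O_{\mathsf P}(n^{-1/2})$. So the factor in Theorem 3.1 is large there, and the failure is visible in the fitted coefficients.

## 5. Conclusions

The one-parameter criterion can have many bad local minima. A descent from any fixed stable gain nevertheless loses at most the factor $(2k+3)^2/(8k+8)$, up to remainder terms, and this factor is exact. For GARCH(1,1) the guarantee depends on the fitted value of $a/(1-\beta)$, and the loss can be polynomial in $n$ when that value is small. In this sense the advantage in tuning reported in [5] can be proved.

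We do not claim that $C(\beta,g)$ is optimal. GARCH(2,2), Filter 2 of [5] with its additional parameters, and quasi-likelihood tuning are not covered.

## Appendix A. Auxiliary lemmas

**Lemma A.1.** *The functions $w(\alpha)/\alpha$ and $w'(\alpha)$ extend to smooth, strictly positive functions on $[0,\bar\alpha]$, with a common value $\kappa$ at $0$. Consequently, (2.5) holds.*

*Proof.* The $\rho_l$ are distinct. By partial fractions, the coefficients of $H_\alpha$ are
$$
H_j=\alpha\sum_lc_l(1-\alpha\rho_l)^{j-1},\qquad j\ge1,
$$
with constants $c_l\ne0$. Therefore
$$
\frac{w(\alpha)}\alpha=\sum_{l,l'}\frac{c_l\bar c_{l'}}{\rho_l+\bar\rho_{l'}-\alpha\rho_l\bar\rho_{l'}} .
$$
This is smooth on $[0,\bar\alpha]$, and its value at $0$ is $\kappa=\int_0^\infty|\sum_lc_l\exp(-\rho_lt)|^2dt>0$.

It remains to show that $w'>0$ on $(0,\bar\alpha]$. Start from the Littlewood–Paley identity
$$
w=\frac2\pi\int_{|z|<1}|H_\alpha'(z)|^2\log\frac1{|z|}\,dA(z),
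$$
where $dA$ is area measure. The conformal substitution $s=\alpha z/(1-z)$ turns it into
$$
w(\alpha)=\frac2\pi\int_{\operatorname{Re}s>-\bar\alpha/2}|F'(s)|^2\log^+\Big|1+\frac\alpha s\Big|\,dA(s).
$$
For $\operatorname{Re}s>-\alpha/2$, the $\alpha$-derivative of the logarithmic factor equals $\operatorname{Re}(s+\alpha)^{-1}\in(0,2/\alpha)$. For $\operatorname{Re}s<-\alpha/2$ it vanishes. Since $|F'|^2$ is integrable, we may differentiate under the integral, and $w'>0$. $\square$

Let $\mathcal U$ be the span of $u$, $Ju$ and the polynomial sequences of degree at most $m$. It is a deterministic space of dimension at most $m+3$.

**Lemma A.2.** *There is a random variable $\Xi\ge1$, with $\mathsf E\,\Xi^2\le c\log n$, such that for all $\alpha\in[1/n,\bar\alpha]$, all $y\in F_\alpha\mathcal U$, and every product $A$ of at most $2m+1$ matrices from among the $p_l$ and $p_l^*$,*
$$
|\langle y,A\eta\rangle|\le\Xi\|y\|,\qquad |\langle\eta,A\eta\rangle-\mathsf E\langle\eta,A\eta\rangle|\le\Xi\sqrt{n\alpha}.
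$$
*The empty product is allowed in the first inequality only.*

*Proof.* The operator and Hilbert–Schmidt norms satisfy $\|p_l\|\le c$ and $\|p_l\|_{HS}^2\le cn\alpha$. By (2.3), $\|A\|+\|DA\|\le c$. For a nonempty product we also have $\|A\|_{HS}^2+\|DA\|_{HS}^2\le cn\alpha$.

Cover $[1/n,\bar\alpha]$ by at most $c\log n$ intervals $[\alpha_*/2,\alpha_*]$ with $\alpha_*\le\bar\alpha$, and fix one of them. Let $(y_j)$ be an orthonormal basis of $F_{\alpha_*}\mathcal U$. Consider the boundedly many random functions $\varphi(\alpha)$ of the forms
$$
\langle F_\alpha F_{\alpha_*}^{-1}y_j,A\eta\rangle\qquad\text{and}\qquad \frac{\langle\eta,A\eta\rangle-\mathsf E\langle\eta,A\eta\rangle}{\sqrt{n\alpha_*}} .
$$
By (2.3), the matrix $F_\alpha F_{\alpha_*}^{-1}$, its inverse and its $D$-derivative are bounded on the interval. Independence and the fourth moment bound give $\operatorname{Var}\langle\eta,M\eta\rangle\le c\|M\|_{HS}^2$ for any matrix $M$. So $\mathsf E|\varphi|^2+\mathsf E|D\varphi|^2\le c$ for each $\varphi$. The elementary inequality
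$$
\sup|\varphi|^2\le c\int_{\alpha_*/2}^{\alpha_*}\big(|\varphi|^2+|D\varphi|^2\big)\frac{d\alpha}\alpha
$$
then gives $\mathsf E\sup|\varphi|^2\le c$.

Every $y\in F_\alpha\mathcal U$ is a combination of the vectors $F_\alpha F_{\alpha_*}^{-1}y_j$ with coefficients at most $c\|y\|$. So we may take $\Xi^2=1+c\sum\sup|\varphi|^2$, the sum being over all intervals and all functions $\varphi$. $\square$

**Lemma A.3.** *Inequality (2.6) holds. In the fitted case, moreover, every initial state gives a tracking error with $nV_n\ge R-c(\Xi\sqrt R+\Xi^2)$.*

*Proof.* The matrix $H_\alpha$ has zero diagonal, and $|H_j|+|DH_j|\le c\alpha \exp(-\alpha j/c)$. Since $\sum_jj\alpha^2\exp(-2\alpha j/c)\le c$,
$$
\mathsf E\langle\eta,H_\alpha\eta\rangle=0,\qquad \mathsf E\|H_\alpha\eta\|^2=\sum_i\sigma_i^2\sum_{j\le n-i}H_j^2=N(\alpha)+O(1). \tag{A.1}
$$
In the same way, $D\,\mathsf E\|H_\alpha\eta\|^2=DN(\alpha)+O(1)$.

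For any $f\in\mathcal P$, put $y=F_\alpha(u-f)$ and $r=\|y\|^2+N(\alpha)$. Note that $r\ge n\alpha/c\ge1/c$. By (2.4),
$$
\begin{aligned}
\|e\|^2-\|\eta\|^2&=\|y\|^2+2\langle y,F_\alpha\eta\rangle+\|H_\alpha\eta\|^2-2\langle\eta,H_\alpha\eta\rangle,\\
\|u-\widehat v\|^2&=\|y\|^2-2\langle y,H_\alpha\eta\rangle+\|H_\alpha\eta\|^2 .
\end{aligned}
$$
By Lemma A.2 and (A.1), both expressions equal $r+O(\Xi\sqrt r)$, simultaneously for all $f$ and $\alpha$.

With $f$ fixed we have $Dy=-P_\alpha y$. The same lemma then shows that the $D$-derivative of the first expression is
$$
-2\langle y,P_\alpha y\rangle+DN+O(\Xi\sqrt r).
$$
By (2.1), the vector $(v_{i-1})$ is at distance $O(n^{-1/2})$ from $u$, so $nV_n=r+O(\Xi\sqrt r)$ as well. This proves (2.6) for a prescribed initial state.

In the fitted case $r\ge R$ for every $f$. Hence
$$
r-c\,\Xi\sqrt r\ge R-c\,\Xi\sqrt R-c^2\Xi^2/4,
$$
which gives the stated lower bound.

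For the least squares choice of $f$ we have $y=y_\alpha-x$, where $x$ is the orthogonal projection of $F_\alpha\eta$ onto $F_\alpha\mathcal P$. Since $\|x\|^2=\langle x,F_\alpha\eta\rangle\le c\,\Xi\|x\|$, we get $\|x\|\le c\,\Xi$. Replacing $y$ by $y_\alpha$ therefore changes $\|y\|^2$ and $\langle y,P_\alpha y\rangle$ by $O(\Xi\sqrt R+\Xi^2)$.

Finally, $DS_n$ and $Db$ may be computed with the respective minimizing polynomials held fixed. This proves (2.6) in the fitted case. $\square$
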